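# Multi-Draft Speculative Sampling: Greedy Canonical Decomposition and Exact Optimality in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-draft speculative sampling, a verifier sees $K$ draft tokens from a vocabulary of size $n$. It must output a token with the target distribution, and should match a draft as often as possible. Khisti et al. showed that an optimal verifier selects one draft and then applies single-draft speculative sampling. Their selection step is defined by a linear program over all $n^K$ draft lists.

We solve this program whenever the drafts have a stable generating polynomial. This covers independent drafts from different models, drafts conditioned to be distinct, determinantal drafts, and independent combinations of these. One greedy ordering of the vocabulary gives the optimal acceptance probability, and a random priority order attains it. For independent drafts from arbitrary models, we construct an exactly optimal verifier in $n\,K^{O(1)}\,2^{O(\sqrt{\log n\log K})}$ expected arithmetic operations.

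## 1 Introduction

An autoregressive language model needs one forward pass for each token it generates. Speculative decoding (Chen et al., 2023; Leviathan et al., 2023) reduces the number of passes. A small model proposes tokens, the large model scores them together, and a randomized test keeps some of them without changing the output distribution. The saving depends on how often a proposal is kept.

Proposing several tokens per position raises this probability. Sun et al. (2023) expressed the best verification rule as an optimal transport problem. Khisti et al. (2025) proved that its solution has a *canonical decomposition*: select one draft, then verify it as a single proposal. They also found the optimal acceptance probability for two identically distributed drafts. Their theorem leaves the selection step implicit, and their fast implementation gives up optimality. This paper constructs the optimal selection step.

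### 1.1 Main Contributions

- For every $K$ and every stable draft distribution, we show that one greedy chain of sets determines the optimal acceptance probability. In particular, $n$ inequalities decide whether it equals one.
- For the same class, we give the distribution of an optimally selected token in closed form. We realize it by a random priority order, sampled with at most $2n$ greedy passes.
- For independent drafts with arbitrary distributions, we compute an exactly optimal rule in time almost linear in $n$ and polynomial in $K$. The operation count involves no accuracy parameter and does not depend on the sizes of the probabilities.

## 2 Background and Related Work

Hu et al. (2025) proved that the optimal acceptance probability for any draft distribution is a minimum over subsets of the vocabulary. This settles the formula that Khisti et al. conjectured for $K>2$. They evaluate the minimum by sorting when all drafts come from one model, with or without replacement.

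Thomas and Pal (2026) reduce the value for different independent drafts to general submodular minimization. For i.i.d. drafts they approximate the optimal rule by convex minimization, with a tunable error in both the output distribution and the acceptance probability. Chen et al. (2026) find the best rule that inspects i.i.d. drafts one at a time, which can be strictly worse than the optimum. Thomas et al. (2026) extend the canonical decomposition to draft sequences. We know of no published exact almost-linear construction of the optimal token-level rule, even for i.i.d. drafts.

Selecting a draft resembles selecting the winner of an auction (Border, 1991). There, polymatroid methods give polynomial-time implementations by random priority orders (Alaei et al., 2012; Cai et al., 2012). The products $a_iP_i$ in Section 4 correspond to the shaded probabilities of Cai et al. and the principal curve of Andreyanov et al. (2026). Those works prescribe a winning probability for each type of each bidder. Here the target constrains only the total for each token, and we must also divide that total among the drafts.

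Our proofs use several known ideas. The greedy order is modeled on maximum adjacency orderings (Nagamochi and Ibaraki, 1992). The distribution selected in Theorem 1 is a lexicographically optimal base (Fujishige, 1980). We sample its priority order by randomized pipage rounding (Ageev and Sviridenko, 2004; Calinescu et al., 2011). The fast algorithm creates margins with the Forster transform, as in the halfspace learner of Diakonikolas et al. (2023).

## 3 Token-Level Optimal Draft Selection: Theoretical Analysis

Let $\Omega=\{1,\dots,n\}$ be the vocabulary, $q$ the target distribution, and $X_1,\dots,X_K$ the drafts. Write $q(S)=\sum_{x\in S}q(x)$, and likewise for other vectors. A randomized rule that maps the drafts to a token $Z$ is *valid* if $Z\sim q$.

**Problem 1.** Maximize $\Pr(Z\in\{X_1,\dots,X_K\})$ over valid rules. Call the maximum $P^\star(\mathrm{acc})$.

A rule in canonical form first selects $Y\in\{X_1,\dots,X_K\}$, whose distribution we call $p_I$. It outputs $Y$ with probability $\min(1,q(Y)/p_I(Y))$, and otherwise samples in proportion to $(q-p_I)^+$. This rule is valid, and it keeps $Y$ with probability $\sum_x\min(p_I(x),q(x))$.

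The *generating polynomial* of the drafts is $g(z)=\mathbb E\prod_{i=1}^K z_{X_i}$. For any polynomial we abbreviate $g(\mathbf 1_S)$ to $g(S)$. Here $g(S)$ is the probability that all drafts lie in $S$.

**Definition 1 (Stability).** A real polynomial is *stable* if it is identically zero or has no zero at which every variable has positive imaginary part. Drafts are stable if their generating polynomial is.

The following drafts are stable. See Borcea et al. (2009) for the second and third.

1. Independent drafts $X_i\sim p_i$, for which $g(z)=\prod_i\langle p_i,z\rangle$.
2. I.i.d. drafts conditioned on being distinct.
3. Determinantal drafts: a $K$-set $S$ drawn with probability proportional to the principal minor $\det L_S$ of a positive semidefinite matrix $L$.
4. Concatenations of independent stable lists, since their polynomials multiply.

**Definition 2 (Greedy chain).** For $S\subsetneq\Omega$, let $(c^S_x)_{x\notin S}$ be the lowest-order nonzero coefficient of the vector polynomial
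$$\varepsilon\mapsto\big(\partial_xg(\mathbf 1_S+\varepsilon\mathbf 1_{S^c})\big)_{x\notin S}.$$
Put $c^S=0$ if this polynomial vanishes. Starting from $S=\emptyset$, first add the tokens with $q(x)=0$, one at a time. Then repeatedly add a token maximizing $c^S_x/q(x)$. This *greedy pass* produces a chain $\emptyset=C_0\subset\dots\subset C_n=\Omega$.

If exactly one draft can fall outside $S$, then $c^S_x$ is the probability that this happens and that the draft is $x$. For independent drafts with all $p_i(S)>0$, it is proportional to $\sum_i p_i(x)/p_i(S)$. In general, $K$ gradient evaluations and an interpolation give $c^S$.

Let $T_0=\{x:q(x)=0\}$. Let $T_0\subset T_1\subset\dots\subset T_m=\Omega$ be the chain sets at the vertices of the least concave majorant of the points $(q(C_j),g(C_j))$. Its slopes are
$$\lambda_l=\frac{g(T_l)-g(T_{l-1})}{q(T_l\setminus T_{l-1})},\qquad \lambda_1>\dots>\lambda_m\ge0.$$

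**Theorem 1 (Optimal Acceptance Probability and Greedy Decomposition).** For stable drafts and any target $q$,
$$P^\star(\mathrm{acc})=1+\min_{0\le j\le n}\{q(C_j)-g(C_j)\}.\tag{1}$$
This value is attained in canonical form by selecting the draft that ranks highest in a random order of $\Omega$. The order is independent of the drafts and can be sampled with at most $2n$ greedy passes on $g$ and its restrictions. The selected token satisfies
$$p_I(x)=\lambda_l\,q(x)\qquad(x\in T_l\setminus T_{l-1}).\tag{2}$$

**Corollary 1.** For stable drafts, $P^\star(\mathrm{acc})=1$ if and only if $q(C_j)\ge g(C_j)$ for $j=1,\dots,n$.

The proof is in Appendix A. Its main step uses the real zeros of $g$ along a line to compare the marginal values of a token at two nested sets. The comparison shows that the greedy chain cannot leave an optimal set before it has reached one.

**Remark 1.** For i.i.d. drafts from $p$, the weights $c^S$ are proportional to $p$, so the greedy pass sorts by $p/q$. This recovers the two-draft formula of Khisti et al. and the i.i.d. formula of Hu et al. For other stable drafts the weights change as the set grows.

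**Example 1.** Formula (1) can fail without stability. Take the disjoint union of a star with four leaves and a complete graph on four vertices. Let the two drafts be the endpoints of a uniformly random edge, and let $q$ be uniform on the nine vertices. The greedy chain takes the star first, and (1) would give $1$. However, the clique has $q=4/9$ and $g=6/10$. The bound (5) below therefore gives $P^\star(\mathrm{acc})\le38/45$.

**Remark 2.** Sequential sampling without replacement differs from conditioning on distinctness. It can produce positive correlations (Alexander, 1989), so Theorem 1 does not cover it in general.

## 4 Faster Optimal Selection for Independent Drafts

Now let $X_i\sim p_i$ be independent, with $n,K\ge2$. We count exact real arithmetic operations, comparisons, square roots and uniform random draws at unit cost.

**Theorem 2 (Exact Optimality in Almost-Linear Time).** Given $p_1,\dots,p_K$ and $q$, one can compute $P^\star(\mathrm{acc})$, and construct and run an optimal rule in canonical form, in
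$$n\,K^{O(1)}\,2^{O(\sqrt{\log n\,\log K})}$$
expected operations. The randomness used in the construction affects only its running time.

The bound is at most $n^{1+\epsilon}K^{O(1/\epsilon)}$ for every $\epsilon\in(0,1]$. It is $n^{1+o(1)}$ when $K=n^{o(1)}$, which matches the input size up to a factor $n^{o(1)}$.

**The sweep.** Put $p(x)=(p_1(x),\dots,p_K(x))$ and $\Omega'=\{x:p(x)\ne0\}$. We move a point $a\in\mathbb R_+^K$ upward from $a^0=0$. A token $x\in\Omega'$ is *absorbed* once $\langle a,p(x)\rangle\ge q(x)$.

Let $S_j$ be the set absorbed at $a^j$, and let $P^j=p(S_j)\in\mathbb R_+^K$. Step $j$ moves as follows.

- If $P^j$ has zero coordinates, raise those coordinates of $a$ at unit speed.
- Otherwise follow $a_i(t)=\max(a_i^j,\,t/P_i^j)$, starting at $t=\min_i a_i^jP_i^j$.

The step ends at the first point $a^{j+1}$ where a new token is absorbed. The sweep ends when all of $\Omega'$ is absorbed. Each step of the first kind makes another coordinate of $P^j$ positive, so there are at most $K$ such steps.

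**The selection rule.** We truncate the sweep during a suitable step $s$ and read it backward, in rounds $j=s,s-1,\dots,0$. In round $j$, each draft $i$ with $X_i\notin S_j$ is *flagged* independently with a probability $h_i^j$. In the first round that has a flag, we select the flagged draft ranking highest in a random order of $[K]=\{1,\dots,K\}$. If no round has a flag, we select $X_1$.

Appendix B computes the flag probabilities and the orders with $K^{O(1)}$ operations per round, and proves that the rule is optimal.

**Computing the sweep.** Scanning all tokens at every step takes quadratic time. Instead, we predict a small set containing the next tokens to be absorbed and run the sweep recursively on that set. Because $a$ only increases, one scan checks a whole run of predicted steps. Each wrong prediction supplies a counterexample to a halfspace learner. Appendix C bounds the number of counterexamples and completes the proof of Theorem 2.

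**Remark 3.** For i.i.d. drafts the sweep absorbs tokens in increasing order of $q/p$. Sorting then gives a deterministic construction in $O(n\log n)+nK^{O(1)}$ operations.

## 5 A Worked Example

Let $p_1=(\frac12,\frac14,\frac14)$, $p_2=(\frac14,\frac12,\frac14)$ and $q=(\frac18,\frac38,\frac12)$. The greedy order is $1,2,3$. The minimum in (1) is attained at $\{1,2\}$, so $P^\star(\mathrm{acc})=15/16$.

The sweep absorbs token 1 at $(\frac16,\frac16)$ and token 2 at $(\frac3{10},\frac35)$. It is truncated at $(\frac78,\frac78)$. The resulting rule is:

| Round | Eligible tokens | $h_1$ | $h_2$ | If both are flagged |
|---|---|---|---|---|
| 2 | 3 | 1 | 1 | fair coin |
| 1 | 2, 3 | 8/35 | 14/17 | draft 1 |
| 0 | 1, 2, 3 | 34/69 | 46/97 | draft 1 |

The three tokens are selected through a flag with probabilities $\frac18,\frac38,\frac7{16}$. None exceeds its target probability, and they sum to $15/16$.

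## 6 Conclusion

For stable drafts, a greedy chain determines the optimal acceptance probability and the distribution selected in an optimal canonical decomposition. For independent drafts, the whole rule can be computed exactly in almost-linear time. These bounds count real-number operations. We have not analyzed bit complexity or run language model experiments, and the polynomial in $K$ in Theorem 2 is large. It remains open whether $n\cdot\mathrm{poly}(K,\log n)$ operations suffice.

## A Proof of Theorem 1

In Lemmas 1–3, $g$ is any stable polynomial with nonnegative coefficients, and $q$ is any nonnegative vector. Definition 2 applies unchanged. By Hurwitz's theorem, setting variables to $0$ or $1$ preserves this class of polynomials.

**Analysis of the Greedy Chain.**

**Lemma 1.** Let $S\subseteq T$ and $y\notin T$. Then
$$c^S_y\,\big(g(T)-g(S)\big)\le c^S(T\setminus S)\,\big(g(T\cup\{y\})-g(T)\big).\tag{3}$$

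*Proof.* Assume $g\ne0$. Fix $\varepsilon>0$, put $z=\mathbf 1_S+\varepsilon\mathbf 1_{S^c}$, and define
$$u(t)=g(z+t\mathbf 1_{T\setminus S}),\qquad w(t)=\partial_yg(z+t\mathbf 1_{T\setminus S}).$$
Both have nonnegative coefficients, and $u(0)>0$. We first show that
$$w(0)\,\big(u(1)-u(0)\big)\le u'(0)\,w(1).\tag{4}$$
This is trivial if $u$ is constant. Otherwise, stability and Hurwitz's theorem show that $u$ has no zero in the upper half-plane. Its zeros are therefore real and negative, so
$$u(t)=u(0)\prod_i(1+b_it),\qquad b_1\ge b_2\ge\dots>0.$$

Fix all variables except $z_y$ in the upper half-plane. The zeros of $g$ in $z_y$ then lie in the closed lower half-plane. Hence $\operatorname{Im}(\partial_yg/g)\le0$ when every variable is in the upper half-plane. By continuity, $\rho=w/u$ satisfies $\operatorname{Im}\rho(t)\le0$ for $\operatorname{Im}t>0$.

Examining this sign near each pole and near infinity gives
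$$\rho(t)=\alpha_0-\alpha t+\sum_{i\ge1}\frac{\alpha_i}{1+b_it},\qquad \alpha\ge0,\quad\alpha_i\ge0\ (i\ge1).$$
Since $\rho\ge0$ on $[0,\infty)$, we have $\alpha=0$ and $\alpha_0\ge0$. Comparing term by term gives $\rho(0)\le(1+b_1)\rho(1)$. Moreover,
$$(1+b_1)\Big(1-\frac{u(0)}{u(1)}\Big)=b_1+1-\prod_{i\ge2}\frac1{1+b_i}\le\sum_ib_i=\frac{u'(0)}{u(0)}.$$
Thus $\rho(0)(1-u(0)/u(1))\le\rho(1)u'(0)/u(0)$, which is (4).

If $c^S=0$, then (3) is trivial. Otherwise $c^S$ is the coefficient of some power $\varepsilon^k$ in Definition 2. Dividing (4) by $\varepsilon^k$ and letting $\varepsilon\to0$ gives
$$c^S_y\,(g(T)-g(S))\le c^S(T\setminus S)\,\partial_yg(\mathbf 1_T).$$
Finally, $\partial_yg(\mathbf 1_T)\le g(T\cup\{y\})-g(T)$ because the coefficients are nonnegative. ∎

**Lemma 2.** For every $\lambda\ge0$, the greedy chain contains a maximizer of $\lambda g(S)-q(S)$ over all $S\subseteq\Omega$.

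*Proof.* Suppose that $S=C_j$ is not a maximizer but is contained in a maximizer $T$. Let $y$ be the next greedy token. We show that some maximizer contains $S\cup\{y\}$. The lemma then follows by induction from $C_0=\emptyset$.

The claim is clear if $y\in T$. If $q(y)=0$, then $T\cup\{y\}$ is also a maximizer. It remains to rule out the case $y\notin T$ and $q(y)>0$.

In that case every token outside $S$ has positive $q$. Put $D=T\setminus S$. Since $\lambda(g(T)-g(S))>q(D)>0$, we have $c^S\neq0$. The greedy choice gives $c_y^S>0$ and $c^S(D)\le c_y^Sq(D)/q(y)$. By (3),
$$c_y^S\,q(D)<\lambda c_y^S\big(g(T)-g(S)\big)\le\frac{c_y^S\,q(D)}{q(y)}\,\lambda\big(g(T\cup\{y\})-g(T)\big).$$
So adding $y$ strictly improves $T$, a contradiction. ∎

**Sampling a Priority Order.** For an order $\sigma$, let $B_x$ be the set of tokens ranked below $x$, and put $v^\sigma_x=g(B_x\cup\{x\})-g(B_x)$.

**Lemma 3.** Suppose $r(S)\ge g(S)-g(\emptyset)$ for all $S$, with equality at $S=\Omega$. Then a random order with $\mathbb E v^\sigma=r$ can be sampled with $2(n-1)$ greedy passes.

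*Proof.* The case $n=1$ is trivial. Otherwise choose $x\ne y$, and call $r(S)-g(S)+g(\emptyset)$ the slack of $S$. Let $\delta_1$ be the least slack of a set containing $x$ but not $y$. Define $\delta_2$ with the roles reversed. Since $r\ge0$, Lemma 2 finds each of these, with a minimizing set, by one pass after fixing $z_x$ and $z_y$.

With probability $\delta_2/(\delta_1+\delta_2)$, move mass $\delta_1$ from $x$ to $y$. Otherwise move mass $\delta_2$ from $y$ to $x$. If both are zero, move nothing. The new vector $r'$ has mean $r$ and satisfies the hypothesis. Some set $T\neq\emptyset,\Omega$ now has zero slack.

The restriction of $r'$ to $T$ satisfies the hypothesis for $g(z_T,0)$. Its restriction to $T^c$ satisfies it for $g(\mathbf 1_T,z_{T^c})$, because for $A\subseteq T^c$,
$$r'(A)=r'(T\cup A)-r'(T)\ge g(T\cup A)-g(T).$$
Order both parts recursively and rank $T$ below $T^c$. There are $n-1$ splits in total. ∎

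**Completing the Proof.** Now let $g$ generate the drafts and let $q$ be the target. For any $S$, acceptance requires that $Z\in S$ or that some draft lies outside $S$. Therefore, for every draft distribution,
$$P^\star(\mathrm{acc})\le q(S)+1-g(S).\tag{5}$$

For $A\subseteq T_l\setminus T_{l-1}$ we have
$$g(T_{l-1}\cup A)-g(T_{l-1})\le\lambda_l\,q(A),$$
with equality for the whole block. If $\lambda_l=0$, this follows from monotonicity of $g$. If $\lambda_l>0$, then $T_{l-1}$ maximizes $g-\lambda_lq$ on the chain, and hence over all sets by Lemma 2.

Apply Lemma 3 to each block with $r=\lambda_lq$, setting the variables of earlier blocks to $1$ and those of later blocks to $0$. Rank $T_0$ lowest, in any order, and stack the blocks above it. Together with the initial pass, this uses at most $2n$ passes.

Given the order $\sigma$, the highest-ranked draft equals $x$ with probability $v_x^\sigma$. This proves (2), and also $p_I(T_0)=g(T_0)$. Let $T$ be the last $T_l$ with $\lambda_l>1$, or $T_0$ if there is none. Then
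$$\sum_x\min(p_I(x),q(x))=1-\sum_x(p_I(x)-q(x))^+=1-g(T)+q(T).$$
This meets (5) at a set of the chain, which proves (1). ∎

## B Proof of Theorem 2: Optimality of the Rule

If $q(\Omega')=0$, every valid rule is optimal. Assume otherwise, so the sweep has at least one step. Let
$$V=\max_j\{g(S_j)-q(S_j)\}.$$
We have $0\le V\le1$ because $q(S_0)=0$. By (5), it suffices to achieve acceptance probability $1-V$.

For $a,L\in\mathbb R_+^K$, define
$$H(a)=\sum_{x\in\Omega'}\big(\langle a,p(x)\rangle-q(x)\big)^+,\qquad \mu(a)=\Big(\prod_ia_i\Big)^{1/(K-1)},$$
$$G(a)=H(a)-(K-1)\mu(a),\qquad F_a(L)=\prod_iL_i-\langle a,L\rangle+H(a).$$
Throughout step $j$, including both endpoints,
$$H(a)=\langle a,P^j\rangle-q(S_j),\qquad F_a(P^j)=g(S_j)-q(S_j)\le V.\tag{6}$$

**Two Inequalities.**

**Lemma 4.** $G(a)\le V$ at every point of the sweep.

*Proof.* Initially $G=0$. During a step of the first kind, $H$ is constant and $\mu$ does not decrease.

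Consider a step of the second kind, and write $P=P^j$. For $t>0$ we have $a_iP_i\ge t$ for all $i$, with equality on the set $J$ of moving coordinates. Except at finitely many times,
$$\frac{dG}{dt}=\sum_{i\in J}\Big(P_i-\frac{\mu}{a_i}\Big)\frac1{P_i}=|J|\Big(1-\frac\mu t\Big).$$
Suppose this is positive. Then $y_i=\mu/a_i$ satisfies $y_i\le P_i$ for every $i$. Also $\prod_iy_i=\mu$ and $\prod_{l\ne i}y_l=a_i$. Expanding the product at $y$ gives
$$\prod_iP_i\ge\mu+\langle a,P-y\rangle=\langle a,P\rangle-(K-1)\mu.$$
So $G(a)\le F_a(P)\le V$. The continuous function $G$ thus cannot increase while it exceeds $V$, and therefore never exceeds $V$. ∎

**Lemma 5.** If $0\le P\le L\le M$ coordinatewise, then $F_a(L)\le\max\{F_a(P),F_a(M),G(a)\}$.

*Proof.* Let $L$ maximize $F_a$ on the box. Its partial derivatives are $\prod_{l\ne i}L_l-a_i$. If all are positive, then $L=M$. If all are negative, then $L=P$. Otherwise, since $K\ge2$, we can renumber so that the first is nonpositive and the second is nonnegative.

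Put $R=\prod_{l\ge3}L_l$, so that $L_2R\le a_1$ and $L_1R\ge a_2$. We show that
$$\langle a,L\rangle-\prod_iL_i\ge(K-1)\mu(a),$$
which says $F_a(L)\le G(a)$. If $R=0$, then $a_2=0$ and the inequality is immediate. If $R>0$, then
$$a_1L_1+a_2L_2-L_1L_2R=\frac{a_1a_2+(a_1-L_2R)(L_1R-a_2)}R\ge\frac{a_1a_2}R.$$
Now apply the AM–GM inequality to the $K-1$ numbers $a_1a_2/R,\ a_3L_3,\dots,a_KL_K$, whose product is $\prod_ia_i$. ∎

**Truncating the Sweep.** Since each $p_i$ sums to one,
$$F_a(\mathbf 1)=1-\sum_x\min\big(q(x),\langle a,p(x)\rangle\big).\tag{7}$$
This equals $1$ at the start of the sweep and is at most $V$ at its end, by (6). So some point $\bar a$, on some step $s$, has $F_{\bar a}(\mathbf 1)=V$. Each step has at most $K$ linear pieces, so (6) locates $\bar a$ by linear interpolation. Discard the rest of the sweep and redefine $a^{s+1}=\bar a$.

**Constructing One Round.** Starting from $M^{s+1}=\mathbf 1$, we construct vectors satisfying
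$$M^{j+1}\ge P^j,\qquad F_{a^{j+1}}(M^{j+1})=V.\tag{8}$$
The entry $M_i^{j+1}$ will be the probability that draft $i$ is unflagged before round $j$.

Fix $j$, and write $M=M^{j+1}$, $P=P^j$, $a=a^j$, $a'=a^{j+1}$ and $m=M-P$. For $0\le u\le m$ and $J\subseteq[K]$, define
$$g_u(z)=\prod_i(M_i-u_i+u_iz_i),\qquad d_i=(a_i'-a_i)m_i+a_iu_i\ge0,$$
$$\Delta(J)=g_u([K])-g_u([K]\setminus J)-d(J).$$
The polynomial $g_u$ is stable and has nonnegative coefficients.

**Lemma 6.** Given (8), one can find $u\in[0,m]$ in $K^{O(1)}$ operations such that $\Delta(J)\ge0$ for all $J$ and $\Delta([K])=0$.

*Proof.* Start at $u=m$. Then $\Delta(J)=F_{a'}(M)-F_{a'}(L)$, where $L$ equals $P$ on $J$ and $M$ elsewhere. This is nonnegative by (6), (8) and Lemmas 4 and 5.

Call $J$ *tight* if $\Delta(J)=0$. Choose an index $i$ outside all tight sets recorded so far. Lower $u_i$, possibly by zero, until a set containing $i$ is tight, and record that set. This happens at some $u_i\ge0$, since $\Delta(\{i\})\le0$ at $u_i=0$. Recorded sets stay tight, because $\Delta(J)$ depends only on the $u_l$ with $l\in J$.

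After at most $K$ repetitions the recorded sets cover $[K]$. Every monomial is supermodular as a set function, so $\Delta$ is submodular. Since $\Delta\ge0$, unions of tight sets are tight. Hence $\Delta([K])=0$.

To carry out one lowering, note that minimizing $\Delta(J)$ over $J\ni i$ means maximizing
$$(M_i-u_i)\,\tilde g(S)-d(S)\quad\text{over }S\subseteq[K]\setminus\{i\},$$
where $\tilde g(z)=\prod_{l\ne i}(M_l-u_l+u_lz_l)$. By Lemma 2, one greedy chain contains a maximizer for every value of $u_i$. So only $K$ affine inequalities in $u_i$ need to be checked. ∎

With this $u$, put $M^j=M-u\ge P$ and $h_i^j=u_i/m_i$, taking $h_i^j=0$ when $m_i=0$. Using $\Delta([K])=0$ and (6),
$$F_a(M^j)=\prod_iM_i-d([K])-\langle a,m-u\rangle-q(S_j)=\prod_iM_i-\langle a',m\rangle-q(S_j)=V.$$
Thus (8) holds for the next round.

Taking complements in Lemma 6 gives $d(S)\ge g_u(S)-g_u(\emptyset)$ for all $S$, with equality at $[K]$. The order for round $j$ is the one that Lemma 3 supplies for $g_u$ and $d$.

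**Analysis of the Selection Rule.** For the analysis, let each draft continue through the rounds until its own first flag. Different drafts are then independent.

Suppose draft $i$ is unflagged before round $j$ with probability $M_i^{j+1}$. Tokens of $S_j$ have not yet been eligible, so the draft is unflagged and eligible with probability $m_i$. It is first flagged in round $j$ with probability $u_i$, and remains unflagged with probability $M_i^j$. By induction, this holds in every round.

Consequently $g_u(S)$ is the probability that no earlier round has a flag and that all drafts flagged in round $j$ lie in $S$. By Lemma 3, draft $i$ is selected in round $j$ with probability $d_i$. Given that it is first flagged in that round, its selection is independent of its own token.

Let $w_i^{j+1}$ be the probability that draft $i$ is selected through a flag, given that it is unflagged and eligible at the start of round $j$. With $w_i^0=0$,
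$$m_iw_i^{j+1}=d_i+(m_i-u_i)w_i^j.$$
We claim that $w_i^{j+1}=a_i^{j+1}$ whenever $m_i>0$, by induction on $j$. For $j=0$ we have $w_i^0=a_i^0$. For $j\ge1$, if $m_i-u_i>0$, then the eligible mass in round $j-1$ is positive, so $w_i^j=a_i^j$. In all cases the right side equals $d_i+(m_i-u_i)a_i^j=m_ia_i^{j+1}$, which proves the claim.

Let $r(x)$ be the probability that token $x$ is selected through a flag. There are three cases.

- If $x\in S_0$, then $r(x)=0=q(x)$.
- If $x\in S_{j+1}\setminus S_j$ with $j<s$, then $x$ first becomes eligible in round $j$. So $r(x)=\langle a^{j+1},p(x)\rangle=q(x)$.
- If $x\notin S_s$, then $r(x)=\langle\bar a,p(x)\rangle\le q(x)$.

Thus $r(x)=\min(q(x),\langle\bar a,p(x)\rangle)$, and (7) gives $r(\Omega)=1-V$. Adding the event that no draft is flagged,
$$p_I(x)=r(x)+p_1(x)\prod_{j\le s:\,x\notin S_j}(1-h_1^j)\prod_{i\ge2}M_i^0.$$
Since $r\le\min(p_I,q)$, the canonical rule accepts with probability at least $1-V$, so it is optimal. Running products give all values of $p_I$. Once the sweep is known, constructing and running the rule takes $nK^{O(1)}$ operations.

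## C Proof of Theorem 2: Computing the Sweep

Put $d=K+1$ and $v_x=(p(x),-q(x))\in\mathbb R^d$. A token is absorbed at $a$ exactly when $\langle(a,1),v_x\rangle\ge0$. Let $\gamma=1/(8d)$ and $\theta=\gamma/(4d)$.

**Cited Tools.** Besides the Vapnik–Chervonenkis uniform convergence theorem, we use two results.

*Frame scaling* (Dadush and Ramachandran, 2024, Theorem 2.4, with uniform marginals). Given $N$ vectors $v_j$ spanning $\mathbb R^k$ and $\eta>0$, a deterministic algorithm with $\mathrm{poly}(N,k,\log(1/\eta))$ operations returns one of the following:

- a subset $T$ with $|T|k/N>\operatorname{rank}(T)$;
- weights $z_j>0$ such that $\tau_j=z_jv_j^\top(\sum_lz_lv_lv_l^\top)^{-1}v_j$ satisfy $\sum_j(\tau_j-k/N)^2\le\eta^2$.

*Shallow cuts* (Grötschel et al., 1988, Section 3.3). For an ellipsoid $E\subset\mathbb R^d$ with center $w$ and a vector $f\ne0$, put
$$\kappa_E(f)=\Big(1-\frac1{2d}\Big)\langle w,f\rangle+\frac1{2d}\min_{y\in E}\langle y,f\rangle.$$
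In $d^{O(1)}$ operations one can enclose $\{y\in E:\langle y,f\rangle\ge\kappa_E(f)\}$ in an ellipsoid of volume at most $e^{-\Omega(1/d)}\operatorname{vol}(E)$.

**Creating Margins.**

**Lemma 7.** Given $b$ nonzero vectors $v_x\in\mathbb R^d$, in $b\,d^{O(1)}$ expected operations one can find a subspace $W\ne0$ and an injective linear map $A:W\to\mathbb R^d$ with the following property. For $v_x\in W$, put $\xi_x=Av_x/\|Av_x\|$. Then for every unit $y\in A(W)$, at least $\gamma b$ of these vectors satisfy $|\langle y,\xi_x\rangle|\ge\gamma$.

*Proof.* Sample $N_0$ of the vectors with replacement. Apply frame scaling in their span, with $\eta=k/N$. If it returns a subset, repeat on that subset. The dimension drops and $N/k$ grows, so within $d$ repetitions we obtain weights, with $N/k\ge N_0/d$.

Let $W$ be the final span. By Cholesky factorization, choose $A$ so that $\sum_jz_j(Av_j)(Av_j)^\top$ is the identity on $A(W)$. This sum equals $\sum_j\tau_j\xi_j\xi_j^\top$, and $\tau_j\le2k/N$. Hence, for every unit $y\in A(W)$, the function
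$$\phi(v)=\begin{cases}\langle y,Av\rangle^2/\|Av\|^2,&v\in W,\\0,&v\notin W\end{cases}$$
has average at least $1/(2d)$ over the $N_0$ samples.

These functions take values in $[0,1]$. As $W$, $A$, $y$ and $t\in(0,1)$ vary, each set $\{\phi>t\}$ is defined by two quadratic inequalities. This family has VC dimension $O(d^2)$. So for a suitable $N_0=d^{O(1)}$, with probability at least $1/2$, all sample averages are within $1/(4d)$ of the averages over the $b$ vectors.

In that event the full average is at least $2\gamma$ for every unit $y\in A(W)$. This is a positive semidefiniteness condition, which we test, resampling on failure. It implies that $\phi\ge\gamma^2$ on a fraction at least $2\gamma-\gamma^2\ge\gamma$ of the vectors. ∎

**Predicting the Next Tokens.**

**Lemma 8.** There is an integer $D=d^{O(1)}$ with the following property. Let $U$ index at most $m$ nonzero vectors in $\mathbb R^d$, and let $\Lambda\ge2$. Call $x$ *positive* if $\langle c,v_x\rangle\ge0$, where $c$ is fixed and unknown. Suppose at most $k=m/(\Lambda D)$ elements are positive.

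One can maintain a set $R\subseteq U$ with $|R|\le m/\Lambda$, updating it whenever a positive element outside $R$ is reported, so that at most $\Lambda D$ reports can occur. The total expected work is at most $\Lambda Dm$.

*Proof.* We maintain *filters*, each of which holds a shrinking subset of $U$. The set $R$ consists of the elements held by no filter. While $b=|R|>m/\Lambda$, we create a new filter by applying Lemma 7 to $R$. It initially holds the elements of $R$ whose vectors lie in $W$. The held sets are therefore disjoint.

Consider one filter. The functional $c$ does not vanish on $W$, since otherwise at least $\gamma b>k$ elements would be positive. So there is a unit $c'\in A(W)$ such that $\langle c',\xi_x\rangle$ has the sign of $\langle c,v_x\rangle$. The filter maintains an ellipsoid $E$, with center $w$, that contains the ball $B$ of radius $\theta/2$ about $c'$. Initially $E$ is the ball of radius $2$ about the origin.

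Call one of the filter's vectors *high* if $\langle w,\xi_x\rangle\ge\theta$. A *cleanup* has two parts.

1. While more than $2k/\theta$ vectors are high, let $\bar\xi$ be their mean and cut $E$ with $f=-\bar\xi$.
2. Release every held $x$ with $\kappa_E(\xi_x)>-\theta/2$.

The cuts in part 1 preserve $B$. Indeed, at most $k$ high vectors are positive, so $\langle c',\bar\xi\rangle\le\theta/2$. Every $y\in B$ then has $\langle y,\bar\xi\rangle\le\theta\le\langle w,\bar\xi\rangle$.

We run a cleanup when the filter is created. When an element $x$ that it holds is reported, we cut with $f=\xi_x$ and run another cleanup. This cut also preserves $B$, because every $y\in B$ has
$$\langle y,\xi_x\rangle\ge-\theta/2\ge\kappa_E(\xi_x).$$
Comparing volumes shows that the filter makes at most $C=O(d^2\log d)$ cuts.

At least $\gamma b-k$ of its vectors have $\langle c',\xi_x\rangle\le-\gamma$. If such a vector is not high, then
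$$\kappa_E(\xi_x)\le\theta-\frac\gamma{2d}=-\theta,$$
so it is not released. Each cleanup therefore releases at most $2k/\theta$ of these vectors. Since $k<b/D$, for large enough $D=d^{O(1)}$ the filter always holds at least
$$\gamma b-k-(C+1)\frac{2k}\theta\ge\frac{\gamma b}2\ge\frac{\gamma m}{2\Lambda}$$
elements. By disjointness, at most $2\Lambda/\gamma$ filters are ever created. Each receives at most $C$ reports and uses $m\,d^{O(1)}$ expected operations. Enlarging $D$ gives both bounds. ∎

**The Recursive Procedure.** Perform the at most $K$ steps of the first kind directly. Afterward the state of the sweep is a pair $(a,P)$ with all $P_i>0$. For a set $U$ of unabsorbed tokens, the *$U$-sweep* continues from this state while ignoring all other unabsorbed tokens. One of its steps costs $|U|K^{O(1)}$ operations, by computing each token's hitting time.

Fix an integer $\Lambda\ge2$. For $|U|\le m$, the procedure $\mathrm{Advance}(U,m)$ returns an initial segment of the $U$-sweep that absorbs at least $k=m/(\Lambda D)$ tokens, or all of $U$. If $k\le1$, it performs one step. Otherwise it initializes Lemma 8 on $U$ and repeats the following, returning as soon as its goal is met.

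1. From the current state, call $\mathrm{Advance}$ on the unabsorbed tokens of $R$, with parameter $m/\Lambda$.
2. Keep the longest initial run of returned steps at whose endpoint no previously unabsorbed token of $U\setminus R$ has reached its threshold. Since $a$ only increases, binary search finds this run with $O(\log n)$ scans of $U$.
3. From the end of this run, perform one step of the $U$-sweep directly.
4. If that step absorbs a token outside $R$, report one such token.

The steps kept in item 2 are steps of the $U$-sweep, because no omitted token interrupts them. So the output is always correct.

To apply Lemma 8, take $c=(a^\ast,1)$, where $a^\ast$ is the last step endpoint of the $U$-sweep at which fewer than $k$ tokens of $U$ are absorbed. The starting point counts as an endpoint. This vector is determined by the input to the call, and fewer than $k$ tokens are positive for it. Reports are made only while fewer than $k$ tokens are absorbed, so every reported token is positive.

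Consider an iteration other than the last. If item 2 discards a step, or if the recursive call exhausts $R$, then item 3 absorbs a token outside $R$ and a report follows. Otherwise the iteration absorbs at least $k/\Lambda$ tokens. There are thus at most $\Lambda D+\Lambda+1\le3\Lambda D$ iterations.

**Running Time.** Let $T(m)$ be the worst-case expected cost of a call. Take $D=K^{O(1)}$ large enough to cover the polynomial factors in the scans. Then $T(m)\le Dm$ for $1\le m\le\Lambda D$, and otherwise
$$T(m)\le3\Lambda D\,\big(T(m/\Lambda)+Dm\log n\big).$$
The recursion from $m=n$ has depth at most $\log n/\log\Lambda$. Dividing by $m$ and unrolling gives
$$T(n)\le n\,\Lambda\,(3D)^{2+\log n/\log\Lambda}\log n.$$
At most $\Lambda D+1$ calls with $m=n$ complete the sweep. Choose $\Lambda=\lceil2^{\sqrt{\log n\log K}}\rceil$, with logarithms to base two. Since $\log(3D)=O(\log K)$, the total expected cost is
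$$n\,K^{O(1)}\,2^{O(\sqrt{\log n\log K})}.$$
Together with Appendix B, this proves Theorem 2. ∎
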